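\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\vp}{\varphi}
\newcommand{\ve}{\varepsilon}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\Ber}{\operatorname{Ber}}
\newcommand{\eqd}{\overset{d}{=}}

\title{Infinitely divisible privacy:\\ a short proof from the slope of the trade-off curve}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In $f$-differential privacy, the guarantee that remains after $n$ uses of an $f_n$-private mechanism is the tensor power $f_n^{\otimes n}$. The main theorem of \citet{PMK} identifies the limits of these powers when $f_n(0)=1$: each limit is the trade-off function of an infinitely divisible law $P_\infty$ against its tilt $e^x\,dP_\infty(x)$. Their proof imports Le Cam's theory of convergence of experiments and the limit theorem for triangular arrays.

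We give a short, self-contained proof that imports neither. The slope $-f'(u)$ of every trade-off function is monotone and at most $1/u$, and slopes multiply in law under composition. Helly's selection theorem then produces roots of every order. The original statement needs one correction, which the proof supplies: $P_\infty$ must be allowed an atom at $-\infty$. We show by example that the atom can occur, and we determine exactly when it does. We also remove the assumption $f_n(0)=1$, treat non-identical mechanisms without Khintchine's theorem, and derive $s^2=2k$ from a single inequality.
\end{abstract}

\section{Introduction, earlier proofs, and our contributions}

A sensitive dataset is rarely analysed only once, and every release weakens the protection of the people in it. A basic task is therefore to describe what is left of a privacy guarantee after many releases, each of which reveals very little.

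\subsection{From Gaussian limits to infinitely divisible limits}

\citet{DRS} measure privacy by a \textit{trade-off function}, the optimal error curve for testing one dataset against a neighbouring one. Composition of mechanisms becomes a tensor product $\otimes$ of these curves, and under moment conditions long products converge to a Gaussian curve. \citet[Theorem~6]{PMK} drop the moment conditions. They state that, for trade-off functions $f_n$ and $f_\infty$,
\begin{equation}\label{eq:PMK}
f_n(0)=1\text{ for all }n\quad\text{and}\quad f_n^{\otimes n}\to f_\infty\text{ pointwise on }[0,1]
\qquad\Longrightarrow\qquad f_\infty\in\cI_T .
\end{equation}
Here $\cI_T$ is the class of curves $T(P,Q)$ with $P$ infinitely divisible and $dQ=e^x\,dP$.

Their proof combines two general theorems. The first turns convergence of trade-off functions into weak convergence of likelihood ratios. It is taken from the theory of the Le Cam distance \citep{LeCam,Torgersen}. The second says that weak limits of row sums of IID triangular arrays are infinitely divisible \citep{Durrett}. For non-identical mechanisms the second is replaced by Khintchine's harder theorem on asymptotically negligible arrays. In the language of statistical experiments, limit theorems of this type are classical, and they can also be proved by comparison with accompanying Poisson experiments \citep{JMS,LeCam,LeCamYang}.

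\subsection{Our contribution: taking roots of the slope}

We take all limits pointwise, in the monotone functions $\ell_f=-f'$ on $(0,1)$.

\begin{itemize}
\item \textbf{A short proof of the main theorem.} The proof of Theorem~\ref{thm:main} consists of two inequalities for convex functions, \eqref{eq:bound} and \eqref{eq:squeeze}, one identity (Lemma~\ref{lem:slope}), and one passage to a subsequence. Beyond basic measure theory and convexity, it quotes only Helly's selection theorem.

\item \textbf{The sharp statement.} Implication \eqref{eq:PMK} is true for laws $P$ on $[-\infty,\infty)$. For laws on $\R$, which is how $\cI_T$ is defined in \citet{PMK}, it can fail (Section~\ref{ssec:ID}). In that form we prove that it holds exactly when $f_\infty>0$ on $[0,1)$, and in particular whenever the $f_n$ are symmetric. Corollary~\ref{cor:all} lists all limits, with no assumption on $f_n(0)$.

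\item \textbf{Non-identical mechanisms.} We obtain an $m$-th root of the limit by running each mechanism with probability $1/m$ (Theorem~\ref{thm:triangular}). No truncation, centring or L\'evy--Khintchine formula is needed.

\item \textbf{The relation $s^2=2k$.} We deduce it from an inequality for a single trade-off function, without any limit theorem (Proposition~\ref{prop:s2k}).
\end{itemize}

\noindent\textbf{Borrowed ideas.} That the slope of the optimal error curve is the likelihood ratio is classical, as is the duality with Bayes risks by which we prove it; see \citet{Torgersen} and \citet[proof of Proposition~1]{HK}. The same fact underlies the moment functionals of \citet{DRS}, and \citet[Appendix~B.3]{EvD} use it to pass from quantiles to curves in a Gaussian limit. Cutting a row into equal blocks is the textbook way to find convolution roots \citep{Durrett}. Fractional moments of likelihood ratios (Hellinger transforms), which appear only in Theorem~\ref{thm:triangular}, are a standard tool for arrays of experiments \citep{JMS,LeCamYang}. That theory also allows singular parts, so an atom at $-\infty$ is not a new phenomenon. Our contribution is the direct argument.

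\section{Trade-off Functions and Slopes: Definitions and Motivations}

Throughout, $U,U_1,U_2,\dots$ are independent and uniform on $(0,1)$. We set $\log0=-\infty$ and $e^{-\infty}=0$.

\subsection{Basics of trade-off functions and their slopes}\label{ssec:basics}

\begin{definition}[Trade-off function, \citealp{DRS}]
For probability measures $P,Q$ on a common space and $\alpha\in[0,1]$, let
\[
T(P,Q)(\alpha)=\inf\bigl\{\e_Q[1-\vp]\;:\;\e_P[\vp]\le\alpha\bigr\},
\]
where $\vp$ ranges over tests, that is, measurable functions with values in $[0,1]$. We write $\cT$ for the set of these curves. The curve is \textit{symmetric} if $T(P,Q)=T(Q,P)$. If $p,q$ are the densities of $P,Q$ with respect to $\mu=P+Q$, the \textit{likelihood ratio} is $L=q/p$. It is finite $P$-almost surely.
\end{definition}

Every $f\in\cT$ is nonincreasing, convex and continuous, with $0\le f(\alpha)\le1-\alpha$.\footnote{Convexity comes from mixing tests, and the upper bound from constant tests. Only continuity at $0$ remains. For $t>0$ we have $t\alpha+f(\alpha)\ge\int\min(tp,q)\,d\mu$. Letting $\alpha\downarrow0$ and then $t\to\infty$ gives $f(0+)\ge Q(p>0)$, while the test $\mathbf 1\{p=0\}$ gives $Q(p>0)\ge f(0)$.} Its \textit{slope} $\ell_f:(0,1)\to[0,\infty)$ is minus its right derivative. The slope is nonincreasing, and
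\begin{equation}\label{eq:integral}
f(\alpha)=\int_\alpha^1\ell_f(u)\,du,\qquad\text{in particular}\qquad \e[\ell_f(U)]=f(0).
\end{equation}

\noindent\textbf{Slopes have a common bound.} Since $u\,\ell_f(u)\le\int_0^u\ell_f\le1$,
\begin{equation}\label{eq:bound}
0\le\ell_f(u)\le 1/u\qquad\text{for all }f\in\cT,\ u\in(0,1).
\end{equation}
\textit{Helly's selection theorem} states that a sequence of nonincreasing functions on $(0,1)$ that is bounded at each point has a pointwise convergent subsequence. By \eqref{eq:bound}, it applies to every sequence of slopes.

\medskip
\noindent\textbf{Slopes converge when curves do.} Let $h_n\to f$ pointwise, with $h_n,f\in\cT$. For $u\in(0,1)$ and small $\ve>0$, convexity gives
\begin{equation}\label{eq:squeeze}
\frac{h_n(u)-h_n(u+\ve)}{\ve}\;\le\;\ell_{h_n}(u)\;\le\;\frac{h_n(u-\ve)-h_n(u)}{\ve}.
\end{equation}
Let $n\to\infty$ and then $\ve\downarrow0$. We get $\ell_{h_n}(u)\to\ell_f(u)$ wherever $f$ is differentiable, hence almost everywhere.

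\subsection{Composition as multiplication of slopes}\label{ssec:composition}

\begin{definition}[Tensor product, \citealp{DRS}]
$T(P,Q)\otimes T(P',Q'):=T(P\otimes P',Q\otimes Q')$.
\end{definition}

\begin{lemma}\label{lem:slope}
If $f=T(P,Q)$, then $\ell_f(U)$ has the law of $L$ under $P$, and this law determines $f$. Consequently, $\otimes$ does not depend on the representing pairs, and
\begin{equation}\label{eq:product}
\ell_{f_1\otimes\cdots\otimes f_m}(U)\;\eqd\;\ell_{f_1}(U_1)\cdots\ell_{f_m}(U_m)\qquad\text{for all }f_1,\dots,f_m\in\cT.
\end{equation}
\end{lemma}

\begin{proof}
Fix $t>0$ and minimise $t\,\e_P[\vp]+\e_Q[1-\vp]=\int\bigl(tp\,\vp+q(1-\vp)\bigr)d\mu$ over tests in two ways. Minimising the integrand gives $\int\min(tp,q)\,d\mu=\e_P[\min(t,L)]$. Minimising first over the tests of a given level $\alpha$ gives
\[
\min_{\alpha\in[0,1]}\bigl(t\alpha+f(\alpha)\bigr)
=\min_{\alpha\in[0,1]}\Bigl(\int_0^\alpha t\,du+\int_\alpha^1\ell_f(u)\,du\Bigr)
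=\e[\min(t,\ell_f(U))],
\]
because $\{\ell_f>t\}$ is an initial segment of $(0,1)$. The two answers agree for all $t>0$, and their right derivatives in $t$ are $P(L>t)$ and $\pr(\ell_f(U)>t)$. So the two laws are equal.

This law gives the length of each segment $\{\ell_f>t\}$. It therefore determines $\ell_f$ almost everywhere, and then $f$ by \eqref{eq:integral}. Finally, the likelihood ratio of a product of pairs is the product of their likelihood ratios, and these are independent. This gives \eqref{eq:product}.
\end{proof}

\subsection{Infinitely divisible distributions and the atom at $-\infty$}\label{ssec:ID}

\begin{definition}[Infinite divisibility]
A law on $[-\infty,\infty)$ is \textit{infinitely divisible} if, for every $m\ge1$, it is the law of a sum of $m$ IID variables with values in $[-\infty,\infty)$. If the law has no atom at $-\infty$, then neither do the summands, and this is the usual notion on $\R$. As in \citet{PMK}, let
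\[
\cI_T=\Bigl\{T(P,Q)\;:\;P\text{ infinitely divisible on }\R,\ \ \textstyle\int e^x\,dP=1,\ \ dQ=e^x\,dP\Bigr\}.
\]
\end{definition}

\noindent\textbf{Why $-\infty$ must be allowed.} By Lemma~\ref{lem:slope}, a curve in $\cI_T$ has positive slope, so it is positive on $[0,1)$. Now let $f_n=T(P_n,Q_n)$, where $P_n$ is uniform on $[0,1]$ and $Q_n$ is uniform on $[0,2^{-1/n}]$. The likelihood ratio is $2^{1/n}$ with probability $2^{-1/n}$ and is $0$ otherwise. Hence $f_n(0)=1$, and by \eqref{eq:product} and \eqref{eq:integral},
\[
f_n^{\otimes n}(\alpha)=\max(0,1-2\alpha)\qquad\text{for every }n.
\]
The hypotheses of \eqref{eq:PMK} hold, but the limit vanishes at $\alpha=1/2$ and is not in $\cI_T$. The condition $f_\infty(0)=1$ gives $Q_\infty\ll P_\infty$. To treat the limiting log-likelihood ratio as real-valued, as the earlier proof does, one also needs $P_\infty\ll Q_\infty$.

It does not help to assume that $P_n$ and $Q_n$ are mutually absolutely continuous. For $P_n=\Ber(1/n)$ and $Q_n=\Ber(1/n^2)$ with $n\ge2$, the slope of $f_n^{\otimes n}$ equals $(1+1/n)^n$ for $u<(1-1/n)^n$ and is at most $e/n$ afterwards. The limit is $\max(0,1-e\alpha)$.

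\subsection{A direct route to $s^2=2k$}

This subsection is not used in the proof of the main theorem. For $f\in\cT$ put $X=\log\ell_f(U)$. The central limit theorem of \citet[Theorem~6]{DRS} uses the functionals $\kl(f)=-\e[X]$, $\kappa_2(f)=\e[X^2]$ and $\kappa_3(f)=\e[|X|^3]$. It concerns arrays of symmetric $f_{ni}$ that satisfy, among its hypotheses,
\begin{equation}\label{eq:CLT}
\sum_{i=1}^n\kl(f_{ni})\to k,\qquad\sum_{i=1}^n\kappa_2(f_{ni})\to s^2,\qquad\sum_{i=1}^n\kappa_3(f_{ni})\to0 .
\end{equation}
\citet[Theorem~3]{PMK} obtain $s^2=2k$ from the normalisation $\e[e^X]=1$ of the Gaussian limit. The same normalisation can be used before passing to the limit.

\begin{proposition}\label{prop:s2k}
If $f\in\cT$ is symmetric and $\kappa_3(f)<\infty$, then $|\kappa_2(f)-2\kl(f)|\le\frac23\kappa_3(f)$. Hence \eqref{eq:CLT} forces $s^2=2k$ for symmetric arrays.
\end{proposition}

\begin{proof}
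Write $f=T(P,Q)=T(Q,P)$. Lemma~\ref{lem:slope}, applied to both pairs, gives
\[
\e_P\bigl[|\log(q/p)|^3\bigr]=\e_Q\bigl[|\log(p/q)|^3\bigr]=\kappa_3(f)<\infty .
\]
So $pq>0$ almost surely under both measures. It follows that $\e[e^X]=1$ and $\e[|X|^3e^X]=\kappa_3(f)$. Taking expectations in Taylor's bound $|e^X-1-X-X^2/2|\le|X|^3(1+e^X)/6$ gives $|\kl(f)-\kappa_2(f)/2|\le\kappa_3(f)/3$. For the last claim, sum over a row and let $n\to\infty$.
\end{proof}

\section{Technical results}

We now prove the main theorem. Parts 1 and 2 give \eqref{eq:PMK} for laws on $[-\infty,\infty)$. Part 3 gives it for laws on $\R$ in every case in which it is true.

\begin{theorem}\label{thm:main}
Let $f_n,f_\infty\in\cT$ satisfy $f_n^{\otimes n}\to f_\infty$ pointwise on $[0,1]$. Let $P_\infty$ be the law of $\log\ell_{f_\infty}(U)$.
\begin{enumerate}
\item $P_\infty$ is infinitely divisible on $[-\infty,\infty)$.
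\item Suppose that $f_n(0)=1$ for all $n$, or only that $f_n(0)^n\to1$. Then $dQ_\infty=e^x\,dP_\infty$ defines a probability measure, and $f_\infty=T(P_\infty,Q_\infty)$.
\item Under the assumption of part 2, $f_\infty\in\cI_T$ if and only if $f_\infty>0$ on $[0,1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
First, fix $m\ge1$ and put $g_j=f_{mj}^{\otimes j}$ and $h_j=f_{mj}^{\otimes mj}$. Then $h_j=g_j^{\otimes m}$, so by \eqref{eq:product},
\begin{equation}\label{eq:blocks}
\ell_{h_j}(U)\;\eqd\;\ell_{g_j}(U_1)\cdots\ell_{g_j}(U_m).
\end{equation}
Since $h_j\to f_\infty$, the left side tends to $\ell_{f_\infty}(U)$ almost surely, by \eqref{eq:squeeze}. By \eqref{eq:bound} and Helly's theorem, a subsequence of $(\ell_{g_j})$ converges pointwise to some $r:(0,1)\to[0,\infty)$. Along it both sides of \eqref{eq:blocks} converge almost surely, so their limits have the same law:
\begin{equation}\label{eq:root}
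\ell_{f_\infty}(U)\;\eqd\;r(U_1)\cdots r(U_m).
\end{equation}
Taking logarithms proves part 1.

Second, \eqref{eq:integral} and \eqref{eq:product} give $f_n^{\otimes n}(0)=f_n(0)^n$, so $\int e^x\,dP_\infty=f_\infty(0)=1$. The likelihood ratio of the pair $(P_\infty,Q_\infty)$ is $e^x$, and its law under $P_\infty$ is that of $\ell_{f_\infty}(U)$. By Lemma~\ref{lem:slope}, $T(P_\infty,Q_\infty)=f_\infty$.

Third, if $f_\infty>0$ on $[0,1)$, then by \eqref{eq:integral} the nonincreasing function $\ell_{f_\infty}$ has no zero. So $P_\infty$ is a law on $\R$, and $f_\infty\in\cI_T$. The converse was shown in Section~\ref{ssec:ID}.
\end{proof}

\noindent\textbf{Comparison with the earlier proof.} The equivalence between modes of convergence of experiments is replaced by \eqref{eq:squeeze}. The limit theorem for arrays is not needed either. Its textbook proof deduces tightness of the blocks from tightness of their sum by bounding both tails, and then uses weak continuity of convolution. Here there is no tightness to deduce, because \eqref{eq:bound} holds for all trade-off functions, and the last step is a product of $m$ convergent real sequences. Taking logarithms only at the end also covers the examples of Section~\ref{ssec:ID}, in which the log-likelihood ratios are not tight on $\R$.

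\medskip
\noindent\textbf{The assumption at $\alpha=0$.} In the discussion after their Theorem~6, \citet{PMK} expect that $f_n^{\otimes n}(0)\to1$ can replace $f_n(0)=1$. Part 2 confirms this, subject to the same correction. The weaker condition is also necessary for part 2, since $\int e^x\,dP_\infty=f_\infty(0)$.

\medskip
\noindent\textbf{Symmetric curves.} If the $f_n$ are symmetric, then \eqref{eq:PMK} holds exactly as stated, with laws on $\R$. Indeed, $h_n=f_n^{\otimes n}$ is then symmetric. Given $\alpha<1$, use continuity and $f_\infty(0)=1$ to choose $\beta>0$ with $f_\infty(\beta)>\alpha$. Then $h_n(\beta)>\alpha$ for large $n$. This forces $h_n(\alpha)\ge\beta$. Otherwise some test $\vp$ would have type I and type II errors at most $\alpha$ and $\beta$, and the test $1-\vp$ for the swapped pair would give $h_n(\beta)\le\alpha$. Hence $f_\infty(\alpha)\ge\beta>0$, and part 3 applies.

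\subsection{A consequence: the list of all limiting curves}

\begin{corollary}\label{cor:all}
A curve $f\in\cT$ that is not identically zero is a pointwise limit of powers $f_n^{\otimes n}$ if and only if
\begin{equation}\label{eq:all}
f(\alpha)=c\,g\bigl(\min(1,\alpha/z)\bigr)\qquad\text{for some }g\in\cI_T\text{ and }c,z\in(0,1].
\end{equation}
The limits attainable with $f_n(0)=1$ for all $n$ are exactly those with $c=1$.
\end{corollary}

\begin{proof}
The right side of \eqref{eq:all} has slope $(c/z)\,\ell_g(u/z)$ for $u<z$, and slope $0$ afterwards. By Lemma~\ref{lem:slope}, \eqref{eq:all} is therefore equivalent to
\begin{equation}\label{eq:killed}
\ell_f(U)\;\eqd\;(c/z)\,B\,e^X,
\end{equation}
where $X$ is infinitely divisible on $\R$ with $\e[e^X]=1$, and $B\sim\Ber(z)$ is independent of $X$.

Let $f$ be a nonzero limit. Put $c=f(0)$ and $z=\pr(\ell_f(U)>0)$, and let $X$ have the law of $\log\bigl((z/c)\,\ell_f(U)\bigr)$ given $\ell_f(U)>0$. Then \eqref{eq:killed} holds and $\e[e^X]=1$. The product in \eqref{eq:root} is positive exactly when all its factors are, and the factors remain IID given this event. So $X$ is infinitely divisible.

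Conversely, assume \eqref{eq:killed}. Write $X$ in law as a sum of $n$ IID copies of some $X_n$, so that $\e[e^{X_n}]=1$. Let $P_n$ be the law of $(c/z)^{1/n}B_ne^{X_n}$, with $B_n\sim\Ber(z^{1/n})$ independent of $X_n$. Its mean is $c^{1/n}$, so
\[
Q_n(dy)=y\,P_n(dy)+(1-c^{1/n})\,\delta_{-1}(dy)
\]
is a probability measure. The likelihood ratio equals $y$, $P_n$-almost surely. By Lemma~\ref{lem:slope}, $f_n=T(P_n,Q_n)$ satisfies $f_n^{\otimes n}=f$ and $f_n(0)=c^{1/n}$. The last claim follows from this and from $c=f(0)=\lim f_n(0)^n$, which holds for any sequence with $f_n^{\otimes n}\to f$.
\end{proof}

\subsection{Beyond identical mechanisms}

\citet[Section~3]{PMK} also treat rows of unequal curves, under the negligibility condition \eqref{eq:UAN} below. Such a row need not split into equal blocks, so we use one random block instead. We need one more standard fact: a law on $\R$ whose moment generating function is finite near $0$ is determined by the values of that function near $0$ \citep[Section~30]{Billingsley}.

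\begin{theorem}\label{thm:triangular}
Let $f_{ni},f_\infty\in\cT$ satisfy $h_n:=f_{n1}\otimes\cdots\otimes f_{nn}\to f_\infty$ pointwise on $[0,1]$. Put $L_{ni}=\ell_{f_{ni}}(U_i)$ and assume
\begin{equation}\label{eq:UAN}
\max_{1\le i\le n}\pr\bigl(|\log L_{ni}|>\ve\bigr)\to0\qquad\text{for every }\ve>0 .
\end{equation}
Then parts 1--3 of Theorem~\ref{thm:main} hold, the assumption in part 2 being $\prod_i f_{ni}(0)\to1$.
\end{theorem}

\begin{proof}
It suffices to prove \eqref{eq:root} for each $m$, since the rest follows as before. If $f_\infty\equiv0$, take $r=0$. Otherwise $H(t):=\e[\ell_{f_\infty}(U)^t]$ lies in $(0,1]$ for all $t\in(0,1)$.

First, fix $t\in(0,1)$ and put $a_{ni}=1-\e[L_{ni}^t]$. Since $\e[L_{ni}]\le1$, Jensen's inequality gives $a_{ni}\ge0$. Also $a_{ni}\le1-e^{-\ve}\,\pr(|\log L_{ni}|\le\ve)$, so $\max_ia_{ni}\to0$. By \eqref{eq:product}, \eqref{eq:squeeze} and dominated convergence, with the integrable bound $u^{-t}$ from \eqref{eq:bound},
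\begin{equation}\label{eq:H}
\prod_{i=1}^n(1-a_{ni})=\int_0^1\ell_{h_n}(u)^t\,du\;\to\;H(t).
\end{equation}

Second, keep each $L_{ni}$ with probability $1/m$, independently of everything else. Let $Y_n$ be the product of the factors kept, the empty product being $1$. Then $\e[Y_n]\le1$ and
\begin{equation}\label{eq:thin}
\e[Y_n^t]=\prod_{i=1}^n\Bigl(1-\frac{a_{ni}}m\Bigr)\;\to\;H(t)^{1/m}.
\end{equation}
To see the limit, use $a\le-\log(1-a)\le a/(1-a)$ for $0\le a<1$, together with $\max_ia_{ni}\to0$. Applied to \eqref{eq:H}, these bounds give $\sum_ia_{ni}\to-\log H(t)$. Applied to the numbers $a_{ni}/m$, they then give \eqref{eq:thin}.

Third, write $Y_n\eqd r_n(U)$, where $r_n(u)$ is the $(1-u)$-quantile of $Y_n$. This function is nonincreasing with integral at most $1$, so $r_n(u)\le1/u$ as in \eqref{eq:bound}. By Helly's theorem a subsequence converges pointwise to some $r$, which does not depend on $t$. Dominated convergence in \eqref{eq:thin} gives $\e[r(U)^t]=H(t)^{1/m}$. So both sides of \eqref{eq:root} have $t$-th moment $H(t)$, for every $t\in(0,1)$.

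Reweight the law of either side by $y^{1/2}/H(\frac12)$. Under both reweighted laws, $\log y$ has moment generating function $\theta\mapsto H(\frac12+\theta)/H(\frac12)$ for $|\theta|<\frac12$, so they coincide. The two original laws thus agree on $(0,\infty)$, and hence also at $0$. This is \eqref{eq:root}.
\end{proof}

\section{Conclusion and Future Work}

Limits of long compositions are infinitely divisible for an elementary reason: slopes multiply in law, and all slopes are monotone and lie below $1/u$. This gives the theorem of \citet{PMK} in its sharp form. The nonzero limits are the curves of $\cI_T$ with either axis, or both, possibly shrunk.

Our argument selects a subsequence and so gives no rate. It would be useful to have an equally short proof of an explicit bound on the distance from $f^{\otimes n}$ to the curves \eqref{eq:all}. One may also ask what remains of the argument when the curves $f_{ni}$ are chosen in response to earlier outputs, so that the factors in \eqref{eq:product} are no longer independent.

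\end{document}
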